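\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\str}[1]{{\mathfrak{#1}}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\K}{{\cal K}}
\newcommand{\D}{{\cal D}}
\newcommand{\e}{{\mathbf e}}
\newcommand{\wh}{\mathit{wh}}
\newcommand{\bl}{\mathit{bl}}
\newcommand{\two}{\leftrightarrow}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Both}{\mathrm{Both}}
\newcommand{\EXPTIME}{\textsc{ExpTime}}

\title{Three Variables Separate Satisfiability from Finite Satisfiability\\ in Elementary Modal Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider modal logic over classes of frames defined by a universal first-order sentence. Michaliszyn, Otop and Witkowski proved that over such a class global satisfiability can be decidable while its finite variant is undecidable, and vice versa. Their sentences count successors, using equality and many variables. We obtain both separations with three variables and no equality, for global satisfiability as well as for local satisfiability. The number of variables is optimal in all four cases. The results also answer three of the four questions posed by these authors.
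\end{abstract}

\section{Introduction}

Modal formulas are evaluated in directed graphs, called frames, whose vertices are labeled with sets of propositional variables. Most familiar modal logics are obtained by admitting only some frames, for instance the reflexive, the symmetric or the transitive ones. A logic obtained in this way from a first-order condition is called \emph{elementary}. The three conditions just mentioned have a very simple form: they are universal, they do not use equality, and they have at most three variables.

Simple conditions may still lead to undecidability. Hemaspaandra \cite{H96} found a universal sentence with equality for which global satisfiability is undecidable. Hemaspaandra and Schnoor \cite{HS11} removed equality and covered local satisfiability, using nine variables. Kiero\'nski, Michaliszyn and Otop \cite{KMO11,MOK15} reduced the number of variables to three, which is the least possible. On the positive side, satisfiability is decidable for all universal Horn sentences \cite{MOK15} and for all universal sentences that imply transitivity \cite{MO13}.

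When frames represent programs or databases, one usually wants them to be finite. The two decidability results remain true under this restriction, and the three-variable undecidability result also has a finite counterpart \cite{MO13,MOK15}. One may therefore ask how complicated a frame condition has to be before finiteness starts to affect decidability.

\subsection{Our contribution and related work}

Michaliszyn, Otop and Witkowski \cite{MOW12} (see \cite{MOW18} for the journal version) showed that finiteness can affect decidability. They gave a universal sentence for which global satisfiability is undecidable and finite global satisfiability is decidable, and another with the opposite behavior. Both sentences treat worlds with at least seven successors in a special way. Recognizing one such world already takes equality and eight variables. Questions 1 and 2 of \cite{MOW12} ask for the same two separations for local satisfiability, and Question 3 asks whether equality can be avoided.

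Recently, Michaliszyn \cite{M26} proved that no algorithm recognizes the universal sentences with a decidable local satisfiability problem. That paper also gives a method of eliminating positive occurrences of equality. The method introduces new variables, so it does not help to reduce their number.

We show that all four separations occur in the small language of reflexivity, symmetry and transitivity. By a \emph{$\forall^3$-sentence} we mean a sentence $\forall x\forall y\forall z\,\Psi$, where $\Psi$ is quantifier-free, contains no equality, and has the binary symbol $R$ as its only relation symbol.

\begin{theorem}\label{thm1}
For some $\forall^3$-sentence $\Gamma_1$, global satisfiability over the frames satisfying $\Gamma_1$ is undecidable, while finite global satisfiability is in \EXPTIME.
\end{theorem}

\begin{theorem}\label{thm2}
For some $\forall^3$-sentence $\Gamma_2$, local and global satisfiability over the frames satisfying $\Gamma_2$ are in \EXPTIME, while finite local and finite global satisfiability are undecidable.
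\end{theorem}

\begin{theorem}\label{thm3}
For some $\forall^3$-sentence $\Gamma_3$, local satisfiability over the frames satisfying $\Gamma_3$ is undecidable, while finite local satisfiability is in \textsc{2NExpTime}.
\end{theorem}

None of these separations is possible with two variables, even if equality and arbitrary quantification are allowed (Proposition \ref{twovar}).

We use several earlier ideas. Loops serve as a unary predicate in \cite{HS11,KMO11}. In \cite{KMO11} a grid is built by a rule that is triggered by one-way edges and can be satisfied harmlessly by two-way edges. From \cite{MOW12} we take the plan for Theorems \ref{thm1} and \ref{thm2}: a transitive part of a finite frame has a final component, which can switch a grid rule off or on. Constraints on pairs of worlds, one world of which is moved at a time, appear in a different form in \cite{M26}. We also use spy points \cite{BS95}, type elimination \cite{P79} and maximal witnesses \cite{F85}.

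The new difficulty is that a grid rule occupies all three variables, so no variable is left for a world that operates the switch. In $\Gamma_1$ and $\Gamma_2$ the switch is therefore recorded in the loops and in the directions of the edges of the grid itself. The sentence $\Gamma_3$ works differently. Its grid rules are always on, but the root needs an infinite transitive chain to control an unbounded part of the grid.

Section \ref{tools} contains two tools shared by the first two proofs. Sections \ref{sec1}--\ref{sec3} prove the three theorems in order, and Section \ref{concl} lists some open questions.

\section{Preliminaries}

A \emph{frame} is a nonempty set of \emph{worlds} with a binary relation $R$. A \emph{structure} is a frame with a valuation of propositional variables. Modal formulas are built with $\neg$, $\wedge$ and $\Diamond$, and have the usual semantics \cite{BdRV01}; the other connectives and $\square$ are abbreviations. The \emph{type} of a world with respect to $\varphi$ is the set of subformulas of $\varphi$ that are true in it. A world is \emph{within distance $k$} of $w$ if it can be reached from $w$ by a directed path with at most $k$ edges. The formula $\square^{\le k}\varphi=\bigwedge_{i=0}^{k}\square^i\varphi$ says that all such worlds satisfy $\varphi$.

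For a first-order sentence $\Phi$, let $\K_\Phi$ be the class of frames that satisfy it. A modal formula is \emph{locally} (\emph{globally}) \emph{satisfiable over} $\K_\Phi$ if it is true in some world (in all worlds) of a structure whose frame is in $\K_\Phi$. We then call the structure a local (global) model. The \emph{finite} satisfiability problems ask for a finite model. The following standard observation shows that our theorems are optimal.

\begin{proposition}\label{twovar}
If $\Phi$ is a first-order sentence with two variables, then local and global satisfiability over $\K_\Phi$ are decidable and coincide with their finite variants.
\end{proposition}
\begin{proof}
The standard translation of a modal formula needs only two variables \cite{BdRV01}. Two-variable logic with equality has the finite model property and is decidable \cite{M75}.
\end{proof}

We call reflexive worlds \emph{white} and irreflexive worlds \emph{black}, and use the abbreviations
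\[
\wh(x):=xRx,\qquad \bl(x):=\neg xRx,\qquad x\to y:=xRy\wedge\neg yRx,\qquad x\two y:=xRy\wedge yRx .
\]
An edge $xRy$ is \emph{strict} if $x\to y$, and \emph{two-way} otherwise. In particular, loops are two-way. Worlds $x,y$ are \emph{adjacent} if $xRy$ or $yRx$. Implication is always written $\Rightarrow$. We omit universal quantifiers. A conjunction of universal conditions with three variables each is equivalent to a single such condition.

For modal formulas $\alpha$ and $\beta$, ``$\alpha$ \emph{needs} $\beta$'' stands for $\alpha\Rightarrow\Diamond\beta$, and ``$\alpha$ \emph{avoids} $\beta$'' stands for $\alpha\Rightarrow\square\neg\beta$. If $\alpha$ needs a list of formulas, then it needs each of them separately. An indexed variable written without its indices denotes the disjunction over all indices. Two remarks will be used without mention. An $\alpha$-world that satisfies ``$\alpha$ avoids $\alpha$'' is black. An edge from an $\alpha$-world to a $\beta$-world that satisfies ``$\beta$ avoids $\alpha$'' is strict.

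\subsection{Domino systems}

A \emph{domino system} $\D=(D,D_H,D_V)$ consists of a finite nonempty set $D$ of tiles and relations $D_H,D_V\subseteq D^2$. Let $\e_1=(1,0)$, $\e_2=(0,1)$, and let $\Omega$ be either $\N^2$ or a \emph{torus} $\Z_m^2$ with $m\ge1$. A \emph{tiling} of $\Omega$ is a map $t:\Omega\longrightarrow D$ with $(t(p),t(p+\e_1))\in D_H$ and $(t(p),t(p+\e_2))\in D_V$ for all $p\in\Omega$.

\begin{theorem}[\cite{B66,GK72}]\label{domino}
It is undecidable whether a given domino system tiles $\N^2$. It is also undecidable whether it tiles some torus.
\end{theorem}

Each tile $d$ is represented by a propositional variable $P_d$. In the models that we construct, a world whose tile is not specified carries an arbitrary one.

\section{Tools for undecidability and decidability}\label{tools}

\subsection{The double grid}

We do not force horizontal and vertical steps to commute. Instead we use two families of worlds, and compare tiles along edges from the first family to the second.

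Take variables $A_r,B_r$ for $r\in\Z_5^2$. Call $r,r'$ \emph{near} if $r-r'\in\{-1,0,1\}^2$. The formula $\lambda^\D$ is the conjunction of the following:
\begin{enumerate}[(i)]
\item exactly one variable $P_d$ holds;
\item $B_{r'}$ avoids $A_r$ whenever $r,r'$ are near;
\item $A_r\wedge P_d$ avoids $B_{r'}\wedge P_{d'}$ in three cases: $r'=r$ and $d\neq d'$; $r'=r+\e_1$ and $(d,d')\notin D_H$; $r'=r+\e_2$ and $(d,d')\notin D_V$.
\end{enumerate}

Let $t$ be a tiling of $\Omega$, where $\Omega=\N^2$, or $\Omega=\Z_m^2$ with $5\mid m$. Let $\delta$ be the maximum metric on $\Omega$. The \emph{double grid} $\str G_t$ has worlds $a_p,b_p$ for $p\in\Omega$. They satisfy $A_{p \bmod 5}$ and $B_{p\bmod 5}$, respectively, and both carry the tile $t(p)$. The edges are
\[
a_p\to b_q\ \text{ if }\delta(p,q)\le1,\qquad\qquad a_p\two b_q\ \text{ if }\delta(p,q)=2 .
\]
A vector in $\{-2,\dots,2\}^2$ is determined by its residue modulo $5$, so $\lambda^\D$ holds globally in $\str G_t$. This remains true if we add worlds satisfying neither $A$ nor $B$, and any edges except those between an $A$-world and a $B$-world.

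\begin{lemma}\label{comb}
In a structure $\str M$, for each $r\in\Z_5^2$ let $X_r$ be a set of worlds satisfying $\lambda^\D\wedge A_r$, and let $Y_r$ be a set of worlds satisfying $\lambda^\D\wedge B_r$. Put $X=\bigcup_rX_r$ and $Y=\bigcup_rY_r$. Assume that:
\begin{enumerate}[(a)]
\item some world of $X_0$ is adjacent to some world of $Y_0$;
\item for all $r$, $x\in X_r$ and $k\in\{1,2\}$, some $x'\in X_{r+\e_k}$ is adjacent to every $y\in Y$ with $x\to y$;
\item for all $r$, $y\in Y_r$ and $k\in\{1,2\}$, some $y'\in Y_{r+\e_k}$ is adjacent to every $x\in X$ with $x\to y$.
\end{enumerate}
Then $\D$ tiles $\N^2$. If $\str M$ is finite, then $\D$ tiles a torus.
\end{lemma}
\begin{proof}
Use (b) to choose functions $\sigma_k:(x,r)\mapsto(x',r+\e_k)$ on the set $\{(x,r):x\in X_r\}$. Let $x,y$ be as in (a), and let $x_{(i,j)}$ be the first component of $\sigma_2^j(\sigma_1^i(x,0))$. Define $y_{(i,j)}$ in the same way from $y$, using (c).

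Write $p\sim q$ if $x_p\to y_q$. If $\delta(p,q)\le1$ and $x_p,y_q$ are adjacent, then $p\sim q$ by (ii). Thus $(0,0)\sim(0,0)$. Applying (c) and then (b), we obtain, for $i'\in\{i,i+1\}$,
\begin{gather*}
(i,0)\sim(i,0)\ \Longrightarrow\ (i,0)\sim(i+1,0)\ \Longrightarrow\ (i+1,0)\sim(i+1,0),\\
(i,j)\sim(i',j)\ \Longrightarrow\ (i,j)\sim(i',j+1)\ \Longrightarrow\ (i,j+1)\sim(i',j+1).
\end{gather*}
Hence $p\sim p$, $p\sim p+\e_1$ and $p\sim p+\e_2$ for all $p\in\N^2$. By (iii), the worlds $x_p$ and $y_p$ carry the same tile $t(p)$, and $t$ is a tiling.

If $\str M$ is finite, then there is $m\ge1$ with $\sigma_k^{2m}=\sigma_k^m$ for $k=1,2$. So $t(2m,j)=t(m,j)$ and $t(i,2m)=t(i,m)$, and the restriction of $t$ to $\{m,\dots,2m-1\}^2$ yields a tiling of $\Z_m^2$.
\end{proof}

\subsection{Profiles}

Fix a modal formula $\varphi$, and let $\Delta$ be the set of all $\psi$ such that $\Diamond\psi$ is a subformula of $\varphi$. For sets $t,t'$ of subformulas, put $t^\Diamond=\{\psi:\Diamond\psi\in t\}$, and write $t\succ t'$ if $t'\cap\Delta\subseteq t^\Diamond$. Whenever $xRy$, the types of $x$ and $y$ are related by $\succ$.

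A \emph{profile} $P$ consists of a set $t_P$ of subformulas of $\varphi$ that respects the truth tables of $\neg$ and $\wedge$, a set $F_P\subseteq\Delta$, and one of the marks \emph{white}, \emph{source} and \emph{sink}. For white profiles we require
\[ t_P\cap\Delta\ \subseteq\ F_P\ \subseteq\ t_P^\Diamond. \]
Sources and sinks are called \emph{black}. We write $P\rhd Q$ if $t_P\succ t_Q$ and one of the following holds:
\begin{itemize}
\item at least one of $P,Q$ is white, and $F_Q\subseteq F_P$;
\item both are black, and either $t_Q\succ t_P$, or $P$ is a source and $Q$ is a sink.
\end{itemize}
A set $S$ of profiles is \emph{closed} if for all $P\in S$ and $\psi\in t_P^\Diamond$ there is $Q\in S$ with $P\rhd Q$ and $\psi\in t_Q$. There are $2^{O(|\varphi|)}$ profiles. Every set of profiles has a largest closed subset. It can be computed in time $2^{O(|\varphi|)}$ by repeatedly deleting profiles that lack a witness.

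For a nonempty closed set $S$ we define a structure $\str N_S$. Its worlds are the triples $(P,i,\varepsilon)\in S\times\N\times\{0,1\}$. Such a world has \emph{level} $i$ and satisfies exactly the variables in $t_P$. It has a loop if $P$ is white. In addition, there is an edge from $(P,i,\varepsilon)$ to $(Q,j,\varepsilon')$ if $P\rhd Q$ and
\begin{itemize}
\item at least one of $P,Q$ is white and $i<j$, or
\item both are black, $i=j$ and $\varepsilon\ne\varepsilon'$.
\end{itemize}
A world has the same color as its profile. No edge lowers the level, and every edge with a white end, other than a loop, raises it.

\begin{lemma}\label{profiles}
In $\str N_S$:
\begin{enumerate}[(a)]
\item the type of $(P,i,\varepsilon)$ is $t_P$;
\item there are no black worlds $x,y,z$ with $x\to y\to z$;
\item if $x,z$ are white, $xRy$ and $yRz$, then $xRz$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) All edges, including loops, respect $\succ$. If $P,Q\in S$ and $P\rhd Q$, then every world with profile $P$ has a successor with profile $Q$. As $S$ is closed, the claim follows by induction on subformulas.

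(b) Consider a strict edge between black worlds with profiles $P$ and $Q$. If $t_Q\succ t_P$, then $Q\rhd P$ and the reverse edge is present. So $P$ is a source and $Q$ is a sink. No profile is both.

(c) We may assume $x\ne y\ne z$, so the level of $z$ exceeds that of $x$. Let $P,Q,P'$ be the profiles of $x,y,z$. Then $t_{P'}\cap\Delta\subseteq F_{P'}\subseteq F_Q\subseteq F_P\subseteq t_P^\Diamond$, whence $P\rhd P'$.
\end{proof}

\section{Logic with undecidable global SAT and decidable global FINSAT}\label{sec1}

This section proves Theorem \ref{thm1}. The grid rules will apply only to white worlds, and a modal formula will be able to force loops by asking for two consecutive strict edges. After such a pair of edges there will be no way back, so the final component of a finite model contains no such pair.

\subsection{The formula}

Let $\Gamma_1$ be the conjunction of
\begin{align}
x\to y\wedge y\to z&\ \Rightarrow\ \wh(z)\wedge(\wh(x)\vee\wh(y)),\tag{1a}\label{1a}\\
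\wh(z)\wedge xRy\wedge y\to z&\ \Rightarrow\ x\to z,\tag{1b}\label{1b}\\
\wh(x)\wedge\bl(y)\wedge\bl(z)\wedge x\to y\wedge yRz&\ \Rightarrow\ xRz,\tag{1c}\label{1c}\\
\wh(x)\wedge\bl(y)\wedge\wh(z)\wedge x\to y\wedge x\two z&\ \Rightarrow\ zRy.\tag{1d}\label{1d}
\end{align}

\subsection{The decidability}

\begin{lemma}
Finite global satisfiability over $\K_{\Gamma_1}$ is in \EXPTIME.
\end{lemma}
\begin{proof}
It suffices to show that $\varphi$ has a finite global model over $\K_{\Gamma_1}$ if and only if there is a nonempty closed set $S$ of black profiles with $\varphi\in t_P$ for all $P\in S$.

Suppose that $S$ is such a set. No edge of $\str N_S$ changes the level, so the worlds of level $0$ form a finite global model of $\varphi$. They are all black, and by Lemma \ref{profiles}(b) no two strict edges are consecutive. Hence \eqref{1a}--\eqref{1d} hold vacuously.

Conversely, restrict a finite global model to a strongly connected component that no edge leaves. The result is still a global model of $\varphi$ over $\K_{\Gamma_1}$. Suppose that it contains an edge $y\to z$ with $z$ white. Applying \eqref{1b} backwards along a path from $z$ to $y$ gives $z\to z$, which is absurd. So by \eqref{1a} no two strict edges are consecutive.

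Assign to every world $x$ of the component, whatever its color, a black profile $P_x$. It consists of the type of $x$, the set $F_{P_x}=\emptyset$, and the mark sink or source according to whether $x$ has an incoming strict edge or not. Strict edges lead from sources to sinks, and two-way edges respect $\succ$ in both directions. Thus $xRy$ implies $P_x\rhd P_y$, and the profiles $P_x$ form the required set.
\end{proof}

\subsection{The undecidability}

Take a new variable $Z$. The formula $\tau_1$ says that, for all $r\in\Z_5^2$:
\begin{enumerate}[(i)]
\item $\top$ needs $Z$; $Z$ needs $\Diamond A_0$; $Z$ avoids $B$;
\item $A_r$ needs $A_{r+\e_1}$, $A_{r+\e_2}$ and $B_r$;
\item $B_r$ needs $B_{r+\e_1}$ and $B_{r+\e_2}$; $B_r$ avoids $B_r$.
\end{enumerate}
By Theorem \ref{domino}, the next lemma completes the proof of Theorem \ref{thm1}.

\begin{lemma}
$\D$ tiles $\N^2$ if and only if $\tau_1\wedge\lambda^\D$ is globally satisfiable over $\K_{\Gamma_1}$.
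\end{lemma}
\begin{proof}
Let $t$ be a tiling of $\N^2$. A \emph{layer} is obtained from $\str G_t$ as follows. Add a loop at each $a_p$, and the edges $a_p\two a_{p+\e_k}$ and $b_p\two b_{p+\e_k}$ for $k=1,2$. Then add a white world $o$ satisfying $Z$ and a black world $u$, with $o\two u\two a_{(0,0)}$. Take disjoint layers numbered $0,1,2,\dots$, and add a strict edge from every world to the copy of $o$ in every later layer. The resulting structure globally satisfies $\tau_1\wedge\lambda^\D$.

Its strict edges are the edges $a_p\to b_q$ inside the layers and the edges between layers. So if $x\to y\to z$, then $z$ is a copy of $o$, and either $y$ is a copy of $o$ or $x$ is some $a_p$. This gives \eqref{1a}. A strict edge with a white target goes to a later layer, and no edge goes to an earlier layer. This gives \eqref{1b}. In the premises of \eqref{1c} and \eqref{1d} we must have $x=a_p$ and $y=b_q$ in one layer, with $\delta(p,q)\le1$. Moreover, $z=b_{q'}$ with $\delta(q,q')\le1$ in the first case, and $z=a_{p'}$ with $\delta(p,p')\le1$ in the second. In both cases the required edge is in $\str G_t$.

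Conversely, take a global model over $\K_{\Gamma_1}$. Let $X_r$ and $Y_r$ consist of all its $A_r$-worlds and all its $B_r$-worlds. The worlds of $Y$ are black. For each $x\in X_r$ there are $y\in Y_r$ and a $Z$-world $z$ with $x\to y\to z$, so $x$ is white by \eqref{1a}. Every edge $xRx'$ inside $X$ is two-way. Indeed, otherwise $x\to x'\to y'$ for some black $y'$, contrary to \eqref{1a}.

We can now apply Lemma \ref{comb}. Its assumption (a) follows from (i) and (ii), assumption (b) from (ii) and \eqref{1d}, and assumption (c) from (iii) and \eqref{1c}.
\end{proof}

\section{Logic with decidable SAT and undecidable FINSAT}\label{sec2}

We turn to Theorem \ref{thm2}. This time all worlds of the double grid are black, and each step from a world to the next passes through a white world. The grid rules apply only if the edges of this step are two-way. An infinite model can avoid such edges. A finite model has a final cluster of white worlds, and there they can be forced.

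\subsection{The formula}

Let $\Gamma_2$ be the conjunction of
\begin{align}
\wh(x)\wedge\wh(z)\wedge xRy\wedge yRz&\ \Rightarrow\ xRz,\tag{2a}\label{2a}\\
x\to y\wedge y\to z&\ \Rightarrow\ \wh(x)\vee\wh(y)\vee\wh(z),\tag{2b}\label{2b}\\
\wh(x)\wedge\bl(y)\wedge\wh(z)\wedge x\to y\wedge y\to z&\ \Rightarrow\ \neg zRx,\tag{2c}\label{2c}\\
\bl(x)\wedge\bl(y)\wedge\wh(z)\wedge x\two z\wedge(x\to y\vee y\to x)&\ \Rightarrow\ y\to z,\tag{2d}\label{2d}\\
\bl(x)\wedge\bl(y)\wedge\wh(z)\wedge x\two z\wedge y\to z&\ \Rightarrow\ xRy\vee yRx.\tag{2e}\label{2e}
\end{align}

\subsection{The undecidability}

Take new variables $G$, $G'$, and $M_r,N_r$ for $r\in\Z_5^2$. The formula $\tau_2$ says that, for all $r$:
\begin{enumerate}[(i)]
\item $M_r$ needs $A_r$; $A_r$ needs $M_{r+\e_1}$, $M_{r+\e_2}$ and $N_r$;
\item $N_r$ needs $B_r$; $B_r$ needs $N_{r+\e_1}$, $N_{r+\e_2}$ and $M_r$;
\item $A\vee N$ avoids $A$; $B\vee M$ avoids $B$;
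\item $M\vee N$ needs $G$; $G$ needs $G'$; $G$ avoids $M\vee N\vee G$; $G'$ avoids $G\vee G'$.
\end{enumerate}

\begin{lemma}
Let $\theta=\tau_2\wedge\lambda^\D$. The following are equivalent:
\begin{enumerate}[(1)]
\item $\D$ tiles a torus;
\item $\theta\wedge\Diamond^4M_0$ has a finite global model over $\K_{\Gamma_2}$;
\item $M_0\wedge\square^{\le5}\theta$ has a finite local model over $\K_{\Gamma_2}$.
\end{enumerate}
Consequently, both finite satisfiability problems over $\K_{\Gamma_2}$ are undecidable.
\end{lemma}
\begin{proof}
$(1)\Rightarrow(2)$. By repeating the tiling we get a tiling $t$ of $\Z_m^2$ with $5\mid m$. Put $I_p=\{p,p-\e_1,p-\e_2\}$. Extend $\str G_t$ by white worlds $c_p$ and $c'_p$, satisfying $M_{p\bmod5}$ and $N_{p\bmod5}$, and by black worlds $g$ and $g'$, satisfying $G$ and $G'$. Add the following edges:
\begin{itemize}
\item all edges between white worlds;
\item $c_p\two a_q$ and $c'_p\two b_q$ for $q\in I_p$;
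\item $b_q\to c_p$ and $a_q\to c'_p$ whenever $\delta(q,q')\le1$ for some $q'\in I_p$;
\item $c\to g$ for every white $c$, as well as $g\to g'$ and $g'\two a_{(0,0)}$.
\end{itemize}
Inspection of this list shows that $\theta$ holds everywhere. The reflexive world $c_{(0,0)}$ is within distance $4$ of every world, so $\Diamond^4M_0$ holds everywhere too.

Condition \eqref{2a} is clear. The strict edges between black worlds are $g\to g'$ and the edges $a_p\to b_q$ with $\delta(p,q)\le 1$. This gives \eqref{2b} and, by the third item, \eqref{2d}. The only strict edges from white to black worlds end in $g$, which has no white successor. This gives \eqref{2c}. Finally, consider \eqref{2e} with $z=c_p$; the case $z=c'_p$ is symmetric. Here $x=a_{p'}$ with $p'\in I_p$, and $y=b_q$ with $\delta(q,q')\le1$ for some $q'\in I_p$. The set $I_p$ has diameter $1$, so $\delta(p',q)\le2$ and $xRy$.

$(2)\Rightarrow(3)$. Evaluate the formula at any $M_0$-world of the global model.

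$(3)\Rightarrow(1)$. Let $\rho$ satisfy $M_0\wedge\square^{\le5}\theta$ in a finite structure over $\K_{\Gamma_2}$. Call the worlds satisfying $M\vee N$ \emph{mediators}. If $c$ is a mediator within distance $3$ of $\rho$, then (iv) gives black worlds $g,g'$ with $c\to g\to g'$, so $c$ is white by \eqref{2b}. In particular $\rho$ is white.

Let $U$ be the set of mediators that are successors of $\rho$. It contains $\rho$, and by \eqref{2a} the relation $R$ is a preorder on it. Since $U$ is finite, it has a final cluster. This is a nonempty set $C\subseteq U$ such that the successors in $U$ of each $c\in C$ are exactly the members of $C$. Let $X_r$ and $Y_r$ be the sets of those $A_r$-worlds and $B_r$-worlds that have a predecessor in $C$. These worlds satisfy $\theta$ and are black. We need two facts.

\emph{Fact 1. If $c\in C$, $cRx$, $xRc'$ and $c'$ is a mediator, then $c'\in C$.} The world $c'$ is within distance $3$ of $\rho$, so it is white. By \eqref{2a} we get $cRc'$ and then $\rho Rc'$.

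\emph{Fact 2. If $c\in C$, $x\in X\cup Y$ and $cRx$, then $c\two x$.} If $x\in X$, take a successor $c'$ of $x$ satisfying $N$; otherwise take one satisfying $M$. Then $x\to c'$ by (iii), and $c'\in C$ by Fact 1. Thus $c'Rc$, and \eqref{2c} rules out $c\to x$.

We verify assumption (b) of Lemma \ref{comb}. Let $x\in X_r$. Choose a successor $c$ of $x$ satisfying $M_{r+\e_k}$, and a successor $x'$ of $c$ satisfying $A_{r+\e_k}$. By the two facts, $c\in C$, $x'\in X_{r+\e_k}$ and $x'\two c$. If $x\to c$, then $x$ and $x'$ are adjacent by \eqref{2e}, contrary to (iii). So $x\two c$. Now let $y\in Y$ and $x\to y$. Then $y\to c$ by \eqref{2d}, and $x'$ is adjacent to $y$ by \eqref{2e}. Assumption (c) is verified in the same way, with (ii) and the other disjunct in the premise of \eqref{2d}.

It remains to verify (a). By (ii) and Fact 1, if $C$ contains an $N$-world then it contains an $M$-world. So it contains an $M$-world in any case, and some $X_r$ is nonempty. By (b), all $X_r$ are nonempty. For $x\in X_0$ there are an $N_0$-world $c\in C$ and $y\in Y_0$ with $x\to c\two y$. By \eqref{2e}, $x$ and $y$ are adjacent.
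\end{proof}

\subsection{The decidability}

\begin{lemma}
Local and global satisfiability over $\K_{\Gamma_2}$ are in \EXPTIME.
\end{lemma}
\begin{proof}
We show that $\varphi$ is locally (globally) satisfiable over $\K_{\Gamma_2}$ if and only if there is a nonempty closed set $S$ with $\varphi\in t_P$ for some (for all) $P\in S$. Both conditions can be tested by computing a largest closed subset.

Given $S$, consider $\str N_S$. By Lemma \ref{profiles}, it is a model of $\varphi$ and satisfies \eqref{2a} and \eqref{2b}. Edges between worlds of different colors raise the level, and no edge lowers it. So \eqref{2c} holds, and the premises of \eqref{2d} and \eqref{2e} are never true.

Conversely, take a model of $\varphi$ over $\K_{\Gamma_2}$. Call a path \emph{light} if each of its edges has a white end; paths without edges are light. For a world $x$, let $F_x$ be the set of those $\psi\in\Delta$ that hold in some white world reachable from $x$ by a light path. Let $P_x$ consist of the type $t_x$ of $x$, the set $F_x$, and the following mark: white if $x$ is white, sink if $x$ is black and has an incoming strict edge from a black world, and source otherwise.

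Consecutive white worlds on a light path are at most two edges apart. So if $x$ is white, then by \eqref{2a} every white world on a light path from $x$, including $x$, is a successor of $x$. Hence $t_x\cap\Delta\subseteq F_x\subseteq t_x^\Diamond$, and $P_x$ is a profile.

Let $xRy$. If $x$ or $y$ is white, then $F_y\subseteq F_x$. If both are black, then either $yRx$ and so $t_y\succ t_x$, or $x\to y$. In the latter case $P_y$ is a sink, and $P_x$ is a source by \eqref{2b}. Thus $P_x\rhd P_y$ in all cases, and the profiles $P_x$ form the required closed set.
\end{proof}

This completes the proof of Theorem \ref{thm2}.

\section{Logic with undecidable local SAT and decidable local FINSAT}\label{sec3}

For Theorem \ref{thm3} we cannot pass to a final component, since a local model has to keep its root. Nor can we simply make the root see the whole grid, since finite parts of the grid would then encode halting computations.

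Instead, the root will have to extend its view step by step. Each strict edge between black worlds allows one more step in the white part of the frame. An infinite strict black chain thus brings an infinite white part within a fixed distance of the root. Strict black edges are transitive, so in a finite model such chains can be shortened to length $|\varphi|$. The rules that compare tiles must not offer another way of extending the view. For this reason they move the two ends of an edge alternately.

\subsection{The formula}

In the following conditions $s,t,t'$ range over black worlds and $y,z$ over white worlds. That is, the corresponding literals $\bl(\cdot)$ and $\wh(\cdot)$ belong to each premise. Each condition has three variables. Let $\Gamma_3$ be the conjunction of
\begin{align}
s\to t\wedge t\to t'&\ \Rightarrow\ s\to t',\tag{3a}\label{3a}\\
yRs\wedge s\to t&\ \Rightarrow\ t\two y,\tag{3b}\label{3b}\\
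s\two y\wedge yRz&\ \Rightarrow\ zRs,\tag{3c}\label{3c}\\
s\two y\wedge s\two t&\ \Rightarrow\ t\to y,\tag{3d}\label{3d}\\
s\to y\wedge y\to z&\ \Rightarrow\ zRs.\tag{3e}\label{3e}
\end{align}

\subsection{The decidability}

\begin{lemma}\label{small}
If a formula $\varphi$ of length $n$ has a finite local model over $\K_{\Gamma_3}$, then it has one with at most $(n+1)^{(n+3)^{2n}}$ worlds. Hence finite local satisfiability over $\K_{\Gamma_3}$ is in \textsc{2NExpTime}.
\end{lemma}
\begin{proof}
Let $\str M$ be a finite structure over $\K_{\Gamma_3}$ in which $\varphi$ holds at $w$. We unravel $\str M$ into a tree, add the edges that $\Gamma_3$ requires, and show that they do not lead too far down the tree.

\medskip\noindent\emph{The tree.}
We build a tree $T$ and a map $f$ from its nodes to $\str M$. The root is mapped to $w$. A node $v$ gets one child for each subformula $\Diamond\psi$ of $\varphi$ that is true at $f(v)$, and this child is mapped to a successor of $f(v)$ satisfying $\psi$. The successor is arbitrary, with one exception. If $f(v)$ is black and there are black $\psi$-worlds $t$ with $f(v)\to t$, then we choose one that is $\to$-maximal among them. This is possible because $\str M$ is finite and, by \eqref{3a}, $\to$ is a strict partial order on its black worlds.

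A node inherits its color and valuation from its image. A tree edge is called strict or two-way according to its image. The depth of $v$ is denoted by $|v|$. A \emph{chain} is a downward path of black nodes whose edges are all strict.

Every chain has at most $n$ edges. Indeed, suppose that two of its edges were created for the same formula $\Diamond\psi$. Let the upper one lead from $u$ to $v$, and let the lower one end in $v'$. By \eqref{3a}, $f(u)\to f(v')$ and $f(v)\to f(v')$. This contradicts the maximality of $f(v)$.

\medskip\noindent\emph{The edges.}
We turn $T$ into a structure $\str T$. Between nodes of the same color we put the following edges: a loop at each white node, the tree edges, the reverses of the two-way tree edges, and an edge from the first to the last node of each chain with at least one edge. The map $f$ sends the strict ones to strict edges and the two-way ones to two-way edges. Condition \eqref{3a} holds in $\str T$.

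Edges between nodes of different colors are defined by means of \emph{links}. A link is a triple $(s,y,\kappa)$, where $s$ is a black node, $y$ is a white node and $\kappa\in\{\mathsf{in},\mathsf{both},\mathsf{out}\}$. Every tree edge with a black end $s$ and a white end $y$ gives an \emph{initial} link. Its state $\kappa$ is $\mathsf{in}$, $\mathsf{both}$ or $\mathsf{out}$ according to whether $f(y)\to f(s)$, $f(s)\two f(y)$ or $f(s)\to f(y)$. The other links are generated by four \emph{moves}, named after \eqref{3b}--\eqref{3e}, in which $t$ is black and $z$ is white:
\[
\begin{array}{llcll}
\text{(b)}&(s,y,\mathsf{in})&\mapsto&(t,y,\mathsf{both})&\text{if } s\to t,\\
\text{(c)}&(s,y,\mathsf{both})&\mapsto&(s,z,\mathsf{in})&\text{if } yRz,\\
\text{(d)}&(s,y,\mathsf{both})&\mapsto&(t,y,\mathsf{out})&\text{if } s\two t,\\
\text{(e)}&(s,y,\mathsf{out})&\mapsto&(s,z,\mathsf{in})&\text{if } y\to z.
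\end{array}
\]
We put $yRs$ if $s,y$ have a link in state $\mathsf{in}$ or $\mathsf{both}$, and $sRy$ if they have a link in state $\mathsf{out}$ or $\mathsf{both}$.

Since $\str M$ satisfies \eqref{3b}--\eqref{3e}, induction on the number of moves shows that a link $(s,y,\kappa)$ implies $f(y)Rf(s)$ if $\kappa=\mathsf{in}$, implies $f(s)\two f(y)$ if $\kappa=\mathsf{both}$, and implies $f(s)\to f(y)$ if $\kappa=\mathsf{out}$. So $f$ preserves all edges, and a pair linked in state $\mathsf{out}$ is linked in no other state. Also, a pair linked in state $\mathsf{both}$ is linked in state $\mathsf{in}$, by move (c) along a loop. Therefore the relations $yRs$, $s\two y$ and $s\to y$ hold in $\str T$ exactly when there is a link in state $\mathsf{in}$, $\mathsf{both}$ and $\mathsf{out}$, respectively. It follows that $\str T$ satisfies $\Gamma_3$.

The map $f$ preserves edges and valuations, and every node has witnesses for its diamonds. By induction on subformulas, $v$ and $f(v)$ have the same type. In particular, the root satisfies $\varphi$.

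\medskip\noindent\emph{The depths.}
Consider a sequence of moves from an initial link on $s_0,y_0$ to a link on $s,y$. The depths of $s_0$ and $y_0$ differ by one. We claim that
\begin{equation}\label{depth}
|y|\le|s|+3\qquad\text{and}\qquad|s|\le(n+1)(|y|+n+3).\tag{$*$}
\end{equation}
The white node is changed only by moves (c) and (e), each of which changes its depth by at most one. These moves end in state $\mathsf{in}$, so any two of them are separated by a move (b).

Let $k$ be the number of moves (b). Then $|y|\le|y_0|+k+1$. Each move (b) increases the depth of the black node. It ends in a node whose parent edge is strict, so a move (d) immediately after it goes to a child. Any other move (d) must be the very first move. Hence $|s|\ge|s_0|+k-1$, and the first inequality follows.

Let $m$ be the number of moves (e). They cut the remaining moves into $m+1$ blocks. A move (d) can be followed only by (e), so it is the last move of its block. Thus the moves (b) of one block follow a single chain, and
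\[ |s|\le|s_0|+(m+1)(n+1). \]
The first block has at most $n$ moves (b), and so at most $n+1$ moves (c). After this block the white node has depth at least $|y_0|-(n+1)$. Each move (e) takes the white node down a strict tree edge, and from then on it stays below that edge. Hence $|y|\ge|y_0|-(n+1)+m$. Altogether,
\[ |s|\le|y_0|+1+(m+1)(n+1)\le(n+1)(|y_0|+m+2)\le(n+1)(|y|+n+3), \]
which proves \eqref{depth}.

\medskip\noindent\emph{The small model.}
An edge between nodes of the same color increases the depth by at most $n$. Together with \eqref{depth}, this shows that $|v|+1\le(n+3)^2(|u|+1)$ for every edge $uRv$ of $\str T$. So the nodes within distance $n$ of the root have depth less than $(n+3)^{2n}$. Every node has at most $n$ children, so the number of these nodes is within the stated bound. The substructure induced on them satisfies the universal sentence $\Gamma_3$. Its root still satisfies $\varphi$, because the modal depth of $\varphi$ is at most $n$.
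\end{proof}

\subsection{The undecidability}

The tiles will lie on white columns, labeled $Y$. The bottom worlds of neighboring columns, marked by $F$, are joined by hubs, labeled $H$. Each hub starts a black path, labeled $E,E',V_0,U_1,V_1,U_0,V_0,\dots$, which compares the two columns next to it. The root is labeled $O$, and the infinite chain that extends its view is labeled $S$. The variable $W$ serves to keep this chain black. A \emph{dead end} is a world satisfying $\square\bot$.

We use variables $O,W,F,E,E'$, $S_0,\dots,S_3$, $H_k$, $Y_{k,l}$, $U_\varepsilon$ and $V_\varepsilon$, where $k,l\in\Z_3$ and $\varepsilon\in\Z_2$. We write $Y_{k,*}$ for $\bigvee_lY_{k,l}$. The formula $\tau_3^\D$ says that, for all values of the indices:
\begin{enumerate}[(i)]
\item $\top$ avoids $O$; $O$ needs $H_0$; $O$ avoids $\square\bot$; $H\vee Y\vee W$ needs $\square\bot$;
\item $H_k$ needs $F\wedge Y_{k,0}$; $F\wedge Y_{k,0}$ needs $H_{k+1}$; $Y_{k,l}$ needs $Y_{k,l+1}$; $Y_{k,l+1}$ avoids $Y_{k,l}$;
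\item $H$ needs $S_0$; $S_n$ needs $S_{\min(n+1,3)}$ and $W$;
\item $S_0$ avoids $S_0$; $S_{n+1}$ avoids $S_n$ for $n\le2$; $W$ avoids $S$;
\item $H$ needs $E$; $E$ needs $E'$; $E'$ needs $V_0$; $V_\varepsilon$ needs $U_{\varepsilon+1}$; $U_\varepsilon$ needs $V_\varepsilon$;
\item $E$ avoids $E$; $E'$ avoids $E\vee E'$; $V_\varepsilon$ avoids $E'\vee V\vee U_\varepsilon$; $U\vee H$ avoids $U$;
\item exactly one $P_d$ holds; $Y_{k,l}\wedge P_d$ avoids $Y_{k,l+1}\wedge P_{d'}$ if $(d,d')\notin D_V$;
\item $V\wedge\Diamond(Y_{k,*}\wedge P_d)$ avoids $Y_{k+1,*}\wedge P_{d'}$ if $(d,d')\notin D_H$.
\end{enumerate}
Theorem \ref{thm3} follows from Theorem \ref{domino}, Lemma \ref{small} and the next two lemmas.

\begin{lemma}
If $\D$ tiles $\N^2$, then $O\wedge\square^{\le6}\tau_3^\D$ is locally satisfiable over $\K_{\Gamma_3}$.
\end{lemma}
\begin{proof}
Let $i,j,n$ range over $\N$. The white worlds are $h_i$, $y_{i,j}$ and $w$. Apart from loops, the edges between them are
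\[ h_i\two y_{i,0}\two h_{i+1},\qquad y_{i,j}\to y_{i,j+1}. \]
The black worlds are $\rho$, $g$, $s_n$, $e_i$, $u_{i,j}$ and $v_{i,j}$. The edges between them are
\[ s_n\to s_{n'}\ (n<n'),\qquad e_i\to u_{i,0},\qquad e_i\to v_{i,0},\qquad u_{i,j}\to v_{i,j}\two u_{i,j+1}. \]
Let $Q$ be the set of white worlds other than $w$. Put $N_{i,0}=\{h_i,y_{i-1,0},y_{i,0}\}$ and $N_{i,j}=\{y_{i-1,j},y_{i,j}\}$ for $j\ge1$, omitting $y_{i-1,j}$ when $i=0$. For a set $N$ of white worlds, let $N^+$ be the set of their white successors; it contains $N$. The table gives the set $\In(s)$ of white predecessors and the set $\Out(s)$ of white successors of each black world $s$. Its last row is their intersection $\Both(s)$.
\[
\begin{array}{c|ccccccc}
s&\rho&g&s_n&e_i&u_{i,0}&u_{i,j+1}&v_{i,j}\\\hline
\In(s)&\emptyset&Q\cup\{w\}&Q&\{h_i\}&N_{i,0}&N_{i,j+1}&N_{i,j}^+\\
\Out(s)&\{h_0\}&\emptyset&Q\cup\{w\}&\emptyset&\{h_i\}&N_{i,j}&N_{i,j}\\
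\Both(s)&\emptyset&\emptyset&Q&\emptyset&\{h_i\}&\emptyset&N_{i,j}
\end{array}
\]
Condition \eqref{3a} is immediate. We check the other four.
\begin{itemize}
\item \eqref{3b} says that $\In(s)\subseteq\Both(t)$ whenever $s\to t$. The table shows this for each of the four kinds of strict black edges.
\item \eqref{3c} says that $\Both(s)^+\subseteq\In(s)$. This holds because $Q^+=Q$ and $\{h_i\}^+=N_{i,0}$.
\item \eqref{3d} says that $\Both(s)\subseteq\Out(t)\setminus\In(t)$ whenever $s\two t$. The left side is empty unless $s=v_{i,j}$ and $t=u_{i,j+1}$, and then both sides equal $N_{i,j}$.
\item \eqref{3e} concerns strict white edges that leave $\Out(s)\setminus\In(s)$. This set is nonempty only for $\rho$, $s_n$ and $u_{i,j+1}$, where it is $\{h_0\}$, $\{w\}$ and $N_{i,j}$. No strict white edge leaves $h_0$ or $w$, and those that leave $N_{i,j}$ end in $N_{i,j+1}=\In(u_{i,j+1})$.
\end{itemize}

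Label $\rho$ by $O$, $w$ by $W$, $s_n$ by $S_{\min(n,3)}$, $h_i$ by $H_{i\bmod3}$, $e_i$ by $E$, $u_{i,0}$ by $E'$, $u_{i,j}$ by $U_{j\bmod2}$ for $j\ge1$, and $v_{i,j}$ by $V_{j\bmod2}$. Label $y_{i,j}$ by $Y_{i\bmod3,\,j\bmod3}$, by the tile at $(i,j)$, and by $F$ if $j=0$. The world $g$ is a dead end, and (i)--(vii) can be read off the lists of edges. Condition (viii) holds because the $Y$-successors of $v_{i,j}$ are among $y_{i-1,j}$ and $y_{i,j}$. So $\tau_3^\D$ holds everywhere, and $\rho$ satisfies the formula.
\end{proof}

\begin{lemma}
If $O\wedge\square^{\le6}\tau_3^\D$ is locally satisfiable over $\K_{\Gamma_3}$, then $\D$ tiles $\N^2$.
\end{lemma}
\begin{proof}
Let the formula hold at $\rho$. All distances below are measured from $\rho$. A dead end is black, and every edge into it is strict. Therefore \eqref{3b} has the following consequence.
\begin{equation}\label{white}
\text{If $y$ is white, $yRz$, and some successor of $z$ is a dead end, then $z$ is white.}\tag{$\dagger$}
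\end{equation}
Indeed, if $z$ were black, then the dead end would have an edge to $y$.

By (i), $\rho$ is black, and there are an $H_0$-world $h_0$ and a dead end $g$ with $\rho\to h_0\to g$ and $\neg\rho Rg$. By \eqref{3a}, $h_0$ is white. Let $Q_n$ be the set of worlds reachable from $h_0$ by a path with at most $n$ edges and only white worlds. Put $Q_{-1}=\emptyset$ and $Q=\bigcup_nQ_n$. By (i), (ii) and \eqref{white}, the set $Q_2$ contains a $Y_{0,0}$-world $y$ and a $Y_{0,1}$-world $y'$ with $y\to y'$.

\medskip\noindent\emph{The chain.}
We construct black worlds $s_n$ satisfying $S_{\min(n,3)}$ such that
\[ zRs_n\ \text{ for all } z\in Q_n,\qquad s_n\two z\ \text{ for all } z\in Q_{n-1}. \]
For $s_0$ take any $S_0$-successor of $h_0$. Suppose that $s_n$ is given. It is a successor of $h_0$, so it is within distance $2$. Choose a successor $s_{n+1}$ of $s_n$ satisfying $S_{\min(n+1,3)}$, and a $W$-successor $w$ of $s_{n+1}$. By (iv), $s_{n+1}\to w$ and $\neg wRs_n$.

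If $s_{n+1}$ were white, then $w$ would be white by \eqref{white}. We would get $wRs_n$ from \eqref{3c} if $s_n\two s_{n+1}$, and from \eqref{3e} if $s_n\to s_{n+1}$. So $s_{n+1}$ is black.

Next we show that $s_n\to s_{n+1}$. For $n\le2$ this follows from (iv). For $n\ge3$ we have $s_n\two y$ and $s_n\two y'$. If $s_n\two s_{n+1}$, then \eqref{3d} gives $s_{n+1}\to y$ and $s_{n+1}\to y'$. But the first of these and \eqref{3e} give $y'Rs_{n+1}$, contradicting the second.

Now \eqref{3b} gives $s_{n+1}\two z$ for all $z\in Q_n$, and \eqref{3c} gives $zRs_{n+1}$ for all $z\in Q_{n+1}$. This completes the construction. It follows that all worlds of $Q$ are within distance $3$.

\medskip\noindent\emph{The columns.}
By (i) and \eqref{white}, if a successor of a world of $Q$ satisfies $H\vee Y$, then it belongs to $Q$. So (ii) lets us choose, starting from $h_0$, worlds $h_i,y_{i,j}\in Q$ with
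\[ h_iRy_{i,0},\qquad y_{i,0}Rh_{i+1},\qquad y_{i,j}\to y_{i,j+1}, \]
where $h_i$ satisfies $H_{i\bmod3}$ and $y_{i,j}$ satisfies $Y_{i\bmod3,\,j\bmod3}$. A \emph{column of $h_i$} is a sequence $z_0\to z_1\to\cdots$ in $Q$ with $h_iRz_0$. The sequence $(y_{i,j})_{j\in\N}$ is one of them.

Fix $i$. We construct black worlds $v_{i,j}$ satisfying $V_{j\bmod2}$, and black worlds $u_{i,j+1}$ satisfying $U$, such that for every column $(z_j)$ of $h_i$,
\begin{equation}\label{row}
v_{i,j}\two z_j\qquad\text{and}\qquad u_{i,j+1}\to z_j .\tag{$\ddagger$}
\end{equation}
By (v) there is a path from $h_i$ through worlds $e,u,v_{i,0}$ satisfying $E,E',V_0$. They are within distance $6$, so by (vi) they are black and $e\to u\to v_{i,0}$. Applying \eqref{3b}, \eqref{3c} and \eqref{3b} in turn, we get $u\two h_i$, $z_0Ru$ and $v_{i,0}\two z_0$.

Suppose that $v_{i,j}$ is given. It is a successor of $y_{i,j}$, so it is within distance $4$. By (v) there is a path from it through worlds $u_{i,j+1},v_{i,j+1}$ satisfying $U_\varepsilon,V_\varepsilon$, where $\varepsilon=(j+1)\bmod2$. By (vi) they are black, $u_{i,j+1}\to v_{i,j+1}$, and $\neg v_{i,j}Rv_{i,j+1}$. So \eqref{3a} forces $v_{i,j}\two u_{i,j+1}$. Applying \eqref{3d}, \eqref{3e} and \eqref{3b} in turn, we get $u_{i,j+1}\to z_j$, $z_{j+1}Ru_{i,j+1}$ and $v_{i,j+1}\two z_{j+1}$. This proves \eqref{row}.

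\medskip\noindent\emph{The tiling.}
By \eqref{row}, $u_{i,1}\to y_{i,0}$. If $y_{i,0}\to h_{i+1}$, then \eqref{3e} gives $h_{i+1}Ru_{i,1}$, although $H$ avoids $U$. So $h_{i+1}Ry_{i,0}$, and both $(y_{i,j})_{j}$ and $(y_{i+1,j})_{j}$ are columns of $h_{i+1}$. By \eqref{row}, the worlds $y_{i,j}$ and $y_{i+1,j}$ are successors of $v_{i+1,j}$. Let $t(i,j)$ be the tile of $y_{i,j}$. Then $t$ respects $D_V$ by (vii) and $D_H$ by (viii).
\end{proof}

\section{Conclusion and future work}\label{concl}

Three is the least number of variables with which a frame condition can make satisfiability decidable and finite satisfiability undecidable, or the reverse. This holds for both the local and the global problem, and universal sentences without equality suffice. By \cite{MO13,MOK15}, such universal sentences cannot be Horn and cannot imply transitivity.

The sentence $\Gamma_2$ works for the local and the global problem at once, whereas in the opposite direction we used two sentences.

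\emph{Question 1.} Is there a single $\forall^3$-sentence for which both general satisfiability problems are undecidable and both finite ones are decidable?

We have not tried to match the bound of Lemma \ref{small} with a lower bound.

\emph{Question 2.} What is the complexity of finite local satisfiability over $\K_{\Gamma_3}$? Can the bound in Theorem \ref{thm3} be lowered to \textsc{PSpace} by choosing another $\forall^3$-sentence?

Up to equivalence there are only finitely many $\forall^3$-sentences, so one may hope for an explicit list of the decidable cases. Our results show that the lists for general and for finite satisfiability are incomparable.

\emph{Question 3.} What are these lists?

\end{document}
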